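# A short proof of the stability criterion for Markov regenerative switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear system switched among finitely many modes by a Markov regenerative process whose regeneration intervals are positive and uniformly bounded. Ogura and Preciado showed that, when $m$ is even or the system is positive, exponential $m$th mean stability is equivalent to the Schur stability of a matrix computed from one regeneration cycle. We give a short, self-contained proof that uses only the first regeneration time. Both implications come from one renewal equation: integrating it gives necessity, and taking a weighted supremum gives sufficiency.

## 1 Introduction

The mean stability of a linear system switched by a finite Markov process can be studied through linear equations for the moments of its state (Costa, Fragoso & Todorov 2013). These equations close because the switching signal forgets its past at every instant.

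Spectral stability tests also exist for signals that forget their past only at certain random times. Semi-Markov signals were treated by Antunes, Hespanha & Silvestre (2013) and Ogura & Martin (2014), and regenerative signals by Ogura & Martin (2015). Ogura & Preciado (2016) obtained a criterion for Markov regenerative signals, stated below as Theorem 4. They sample the system at all regeneration times, verify that the samples form a discrete-time semi-Markov jump system, and transfer stability between the two systems. The sampled system is then analyzed with a moment recursion and a norm that is linear on a proper cone, and several steps are imported from the two papers of Ogura and Martin. For regenerative signals, the proof of Ogura & Martin (2015) avoids the cone lemma but still passes through the sampled system.

In this paper, we prove Theorem 4 under its original assumptions without forming a sampled system. Conditioning on the first regeneration gives a renewal equation for $E[\|x(t)\|^m]$, and each implication follows from it by a single comparison with a positive function. We need no moment recursion, no theory of proper cones, no count of the regenerations before time $t$, and no renewal limit theorem.

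The tools are classical. Conditioning on the first regeneration is the basic device of Markov renewal theory (Çinlar 1975). Antunes et al. (2012, 2013) applied renewal equations to the moments of linear systems with renewal transitions, and Liu et al. (2026) applied them to scalar diffusions with impulses. Using an integrated moment as a Lyapunov function is standard (see, e.g., Feng et al. 1992). For the role of norms and homogeneous polynomials in related problems, see Protasov (1997) and Parrilo & Jadbabaie (2008). Our eigenvalue estimate is the argument of Collatz (1942) and Wielandt (1950), and our supremum estimate is the usual one for defective renewal equations (see Feller 1971). What we contribute is the direct proof obtained by combining them.

Section 2 states and proves the criterion, and Section 3 gives two further uses of the proof. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Inequalities between vectors or matrices are entrywise. A square matrix is Schur stable if all its eigenvalues have modulus less than one. For an event $G$, we put $E[X;G]=E[X1_G]$.

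## 2 Stability characterization

We begin with the setting of Ogura & Preciado (2016). Let $(\theta,\tau)=\{(\theta_k,\tau_k)\}_{k\ge0}$ be a time-homogeneous Markov renewal process on $\{1,\dots,N\}\times[0,\infty)$. This means that the conditional law of $(\theta_{k+1},\tau_{k+1}-\tau_k)$, given the pairs with indices up to $k$, depends only on the value of $\theta_k$. We assume $0=\tau_0<\tau_1<\cdots$ almost surely. Probability and expectation given $\theta_0=j$ are written $P_j$ and $E_j$.

Let $\sigma=\{\sigma_t\}_{t\geq 0}$ be a process with values in a finite set $\Lambda$. As usual, its paths are taken to be right-continuous.

**Definition 1** (Çinlar 1975). The process $\sigma$ is *Markov regenerative*, with embedded process $(\theta,\tau)$, if there is a map $\pi\colon\Lambda\to\{1,\dots,N\}$ such that, for each $k$:

- (P1) $\tau_k$ is a stopping time of $\sigma$;
- (P2) $\theta_k=\pi(\sigma_{\tau_k})$;
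- (P3) given the history of $\sigma$ up to $\tau_k$, the process $\{\sigma_{\tau_k+t}\}_{t\ge0}$ has the finite-dimensional distributions of $\sigma$ under $P_{\theta_k}$.

For such a process and matrices $A_\lambda\in\mathbb R^{n\times n}$ $(\lambda\in\Lambda)$, we consider the *Markov regenerative switched linear system*
$$
\Sigma:\quad \frac{dx}{dt}=A_{\sigma_t}x,\qquad x(0)=x_0\in\mathbb R^n .
$$
Its transition matrix from time $0$ to time $t$ is denoted by $\Phi(t)$, so that $x(t)=\Phi(t)x_0$.

**Definition 2.** Let $m$ be a positive integer. The system $\Sigma$ is *exponentially $m$th mean stable* if, for some $C,\beta>0$, the bound $E_j[\|x(t)\|^m]\le Ce^{-\beta t}\|x_0\|^m$ holds for all $j$, $x_0$, and $t\ge0$.

**Definition 3.** The system $\Sigma$ is *positive* if $P_j(x(t)\ge0)=1$ for all $j$, $t\ge0$, and $x_0\ge0$.

Let $x^{[m]}$ be the vector that lists, in lexicographic order, the $n_m=\binom{n+m-1}{m}$ monomials $\sqrt{m!/(\alpha_1!\cdots\alpha_n!)}\,x^\alpha$ of degree $m$. For $A\in\mathbb R^{n\times n}$, the induced matrix $A^{[m]}$ is defined by $(Ax)^{[m]}=A^{[m]}x^{[m]}$.

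**Theorem 4** (Ogura & Preciado 2016). *Suppose that*

- *(A1) $m$ is even, or $\Sigma$ is positive;*
- *(A2) for some $T>0$, almost surely $\tau_{k+1}-\tau_k\le T$ for all $k$.*

*Put $p_{ji}=P_j(\theta_1=i)$, and let $\mathcal A$ be the $Nn_m\times Nn_m$ matrix with blocks*
$$
\mathcal A_{ij}=p_{ji}\,E[\Phi(\tau_1)^{[m]}\mid\theta_0=j,\ \theta_1=i]=E_j[\Phi(\tau_1)^{[m]};\,\theta_1=i].
$$
*Then $\Sigma$ is exponentially $m$th mean stable if and only if $\mathcal A$ is Schur stable.*

### 2.1 Proof

We first interpret $\mathcal A$ as an averaging operator and derive the renewal equation. We then prove the two implications.

All functions below are defined on $\{1,\dots,N\}\times\mathbb R^n$. Set
$$
u_t(j,x)=E_j[\|\Phi(t)x\|^m],\qquad (Lf)(j,x)=E_j[f(\theta_1,\Phi(\tau_1)x)].
$$
With $a=\max_\lambda\|A_\lambda\|$, Gronwall's inequality gives $\|\Phi(t)\|\le e^{at}$.

Call $f$ a *form* if each $f(j,\cdot)$ is a homogeneous polynomial of degree $m$. Since monomials are linearly independent, every form can be written as $f_c(j,x)=c_j^\top x^{[m]}$ for exactly one $c=(c_1,\dots,c_N)\in\mathbb C^{Nn_m}$. Splitting the expectation according to the value of $\theta_1$ gives $(Lf_c)(j,x)=\sum_i c_i^\top\mathcal A_{ij}x^{[m]}$, that is,
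$$
Lf_c=f_{\mathcal A^\top c}. \tag{1}
$$

**Lemma 5.** *For all $j$, $x$, and $t\ge0$,*
$$
u_t(j,x)=E_j[\|\Phi(t)x\|^m;\,\tau_1>t]+E_j[u_{t-\tau_1}(\theta_1,\Phi(\tau_1)x);\,\tau_1\le t]. \tag{2}
$$

**Proof.** Let $\tilde\Phi$ be the transition matrix generated by the shifted signal $\{\sigma_{\tau_1+s}\}_{s\ge0}$. On $\{\tau_1\le t\}$ we have $\Phi(t)=\tilde\Phi(t-\tau_1)\Phi(\tau_1)$.

Condition on the history up to $\tau_1$. By (P1) and (P2), this fixes $\tau_1$, $\theta_1$, and $\Phi(\tau_1)$. By (P3), the shifted signal has the law of $\sigma$ under $P_{\theta_1}$. The transition matrix is a jointly measurable function of time and signal, being the limit of its Picard iterates. Hence, on $\{\tau_1\le t\}$, the conditional expectation of $\|\Phi(t)x\|^m$ is $u_{t-\tau_1}(\theta_1,\Phi(\tau_1)x)$. Taking expectations gives (2). ∎

**Proof of Theorem 4.**

*Necessity.* Suppose that $\Sigma$ is exponentially $m$th mean stable, so that $w=\int_0^\infty u_t\,dt$ is finite. Integrating (2) over $t$ and using Tonelli's theorem, we get
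$$
w(j,x)=E_j\Big[\int_0^{\tau_1}\|\Phi(t)x\|^m\,dt\Big]+(Lw)(j,x).
$$
Since $\tau_1>0$, it follows that $0\le Lw<w$ wherever $x\ne0$. By Minkowski's inequality, each $w(j,\cdot)^{1/m}$ is a norm, and in particular it is continuous.

Let $\mathcal A^\top c=zc$ with $z\in\mathbb C$ and $c\neq0$. On $\{x\ne0\}$, the ratio $|f_c|/w$ is continuous, invariant under scaling of $x$, and not identically zero. It therefore attains a maximum $\mu>0$. At a maximizing point, (1) gives
$$
|z|\,\mu w=|zf_c|=|Lf_c|\le L|f_c|\le\mu\,Lw<\mu w .
$$
Thus $|z|<1$, and $\mathcal A$ is Schur stable.

*Sufficiency.* Suppose that $\mathcal A$ is Schur stable. Define a set $K$ and a form $q$ by
$$
\begin{aligned}
K&=\mathbb R^n, & q(j,x)&=(x^\top x)^{m/2} &&\text{for even } m,\\
K&=\{x: x\ge0\}, & q(j,x)&=(x_1+\dots+x_n)^m &&\text{for odd } m.
\end{aligned}
$$
In both cases $q\ge\|x\|^m$ on $K$, and $\Phi(\tau_1)K\subset K$ almost surely. Indeed, for odd $m$, (A1) gives $\Phi(t)\ge0$ almost surely at all rational $t$, and hence at all $t$ by continuity.

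By (1), the series $W=\sum_{k\ge0}L^kq$ converges to a real form, and $LW=W-q$. Its terms are nonnegative on $K$, so $W\ge q$ there. Choose $M>1$ with $W\le M\|x\|^m$ and put $\gamma=1-1/M$. Then
$$
\|x\|^m\le W\le M\|x\|^m\quad\text{and}\quad LW\le W-\|x\|^m\le\gamma W\qquad(x\in K). \tag{3}
$$
Fix $\beta>0$ with $\gamma e^{\beta T}<1$. For $R>0$, let $B_R$ be the least constant such that
$$
e^{\beta t}u_t(j,x)\le B_R\,W(j,x)\qquad\text{for all } j,\ x\in K,\ 0\le t\le R .
$$
It is finite because $u_t\le e^{mat}\|x\|^m$. Put $D=e^{(\beta+ma)T}$. Multiply (2) by $e^{\beta t}$, and use $\tau_1\le T$ and (3). For $x\in K$ and $t\le R$, we obtain
$$
\begin{aligned}
e^{\beta t}u_t(j,x)&\le D\|x\|^m+B_R\,E_j[e^{\beta\tau_1}W(\theta_1,\Phi(\tau_1)x)]\\
&\le(D+\gamma e^{\beta T}B_R)\,W(j,x).
\end{aligned} \tag{4}
$$
Hence $B_R\le D+\gamma e^{\beta T}B_R$, so $B_R\le B:=D/(1-\gamma e^{\beta T})$ for every $R$. Therefore $u_t(j,x)\le BMe^{-\beta t}\|x\|^m$ for all $t\ge0$ and $x\in K$.

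Finally, any $x\in\mathbb R^n$ is the difference of its positive and negative parts. Both lie in $K$ and have norm at most $\|x\|$. Minkowski's inequality now gives $u_t(j,x)\le2^mBMe^{-\beta t}\|x\|^m$ for all $x$. ∎

**Remark 6.** Three small steps have counterparts in the work of Ogura and Martin, numbered here as in the arXiv versions. Identity (1) is the transposed one-step case of their moment recursion (2014, Proposition 3.8). They bound the norm by a polynomial in (2015, Proposition 13), and they split the initial state into positive and negative parts in (2014, Lemma 3.6). None of these results is invoked above.

## 3 Applications

The proof uses the regenerative structure only through Lemma 5, and it never refers to $\tau_k$ for $k\ge2$. This makes it easy to adapt. We give two examples, keeping the mode set finite and the paths right-continuous.

### 3.1 Regenerative switched linear systems

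Suppose that, for some random time $R_1>0$, the process $\{\sigma_{R_1+t}\}_{t\ge0}$ has the law of $\sigma$ and is independent of the first cycle $(R_1,\{\sigma_t\}_{t<R_1})$. Here $R_1$ need not be a stopping time of $\sigma$.

**Corollary 7** (Ogura & Martin 2015). *If (A1) holds and $R_1$ is essentially bounded, then $\Sigma$ is exponentially $m$th mean stable if and only if $E[\Phi(R_1)^{[m]}]$ is Schur stable.*

**Proof.** Take $N=1$ and $\tau_1=R_1$. The first cycle determines $R_1$ and $\Phi(R_1)$, so conditioning on it proves (2). The rest of Subsection 2.1 applies unchanged. ∎

### 3.2 Unbounded regeneration intervals

We return to Markov regenerative signals and replace (A2) by a moment condition.

**Corollary 8.** *Assume (A1), and suppose that for some $\varepsilon>0$*
$$
D':=\max_j E_j\Big[e^{\varepsilon\tau_1}\sup_{0\le t\le\tau_1}\|\Phi(t)\|^m\Big]<\infty .
$$
*Then $\Sigma$ is exponentially $m$th mean stable if and only if $\mathcal A$ is Schur stable.*

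**Proof.** The assumption makes $\mathcal A$ finite. Hence (1), (2), the proof of necessity, and the derivation of (3) remain valid. For sufficiency, use dominated convergence to choose $\beta\in(0,\varepsilon]$ such that
$$
M\,E_j[(e^{\beta\tau_1}-1)\|\Phi(\tau_1)\|^m]\le\tfrac12(1-\gamma)\qquad\text{for all } j .
$$
By (3), $E_j[e^{\beta\tau_1}W(\theta_1,\Phi(\tau_1)x)]\le\frac12(1+\gamma)W(j,x)$ for $x\in K$. Also $e^{\beta t}E_j[\|\Phi(t)x\|^m;\tau_1>t]\le D'\|x\|^m$. The estimate (4) thus gives $B_R\le D'+\frac12(1+\gamma)B_R$. So $B_R$ is bounded in $R$, and the proof ends as before. ∎

The moment condition holds, for example, if there is $b>ma$ with $E_j[e^{b\tau_1}]<\infty$ for all $j$.

## 4 Conclusion

We have derived the stability criterion of Ogura and Preciado, for even $m$ or positive systems with bounded regeneration intervals, from the renewal equation at the first regeneration time. The same argument applies when the bound on the intervals is replaced by the moment condition of Corollary 8.
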